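# IDR RECYCLING WHEN THE MATRIX CHANGES: THE COST OF A HIDDEN LOW-RANK UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recycling method Mstab of Neuenhofen and Greif solves a sequence of linear systems with a fixed $N\times N$ matrix, using $O(s)$ stored vectors and no products with the transpose. We ask how many matrix-vector products such a solver needs when the matrix changes at every step by a term of rank at most $k$, which it can observe only through products with the current matrix. We consider exact solutions in exact arithmetic, and we average over a long sequence that does not depend on the solver's random choices. For $512k\le s\le N$, the optimal number of products per system, among transpose-free solvers that use algebraic operations and keep $Ns$ scalars, is
$$\Theta\big(kN/s+k\log(N/k)\big).$$
It is attained by IDR recycling combined with a checksum and a binary hierarchy of corrections. No amount of storage removes the logarithmic term, whereas $2k$ products suffice with the transpose and unlimited storage. If each change may also contain a known multiple of the identity, the transpose-free optimum with unlimited storage rises to $\Theta(\sqrt{kN})$ for $N\ge16k$.

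**Key words.** sequence of linear systems, Krylov subspace recycling, induced dimension reduction, Mstab, low-rank updates, transpose-free methods, lower bounds

**AMS subject classifications.** 65F10, 65Y20, 68Q17

## 1. Introduction

This paper concerns sequences of nonsymmetric linear systems
$$A_tx_t=b_t,\qquad t=0,1,2,\dots, \tag{1.1}$$
in which the nonsingular matrix $A_t\in\mathbb C^{N\times N}$ is available only through a routine $v\mapsto A_tv$. Each system must be finished before the next one is posed. Recycling methods keep a few vectors from one solve in order to shorten the next [13, 18].

For a fixed matrix, Neuenhofen and Greif [12] derived such a method, Mstab, from the induced dimension reduction (IDR) principle [16, 17]. It is transpose-free and recycles $s$ vectors. Under genericity assumptions it can terminate for a new right-hand side after $O(N/s+s)$ products. They leave open how to treat matrices that change.

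Their $\mathcal M$-spaces suggest a starting point. An $\mathcal M$-space absorbs a new right-hand side at the price of one dimension per level. It can absorb the *range* of a change $A_t-A_{t-1}$ in the same way, and the row space of the change plays no role. This suits a transpose-free method, which can find the range with $k$ products but has no comparable access to the row space. The ranges accumulate, however, and after about $s/k$ changes the guarantee is gone. We therefore ask:

*What does an unending stream of hidden rank-$k$ changes cost a transpose-free solver?*

Table 1.1 gives the answer. For rank-one changes and unlimited storage, the cost is of order $\log N$ per system. It drops to a constant if the transpose is available. It grows to order $\sqrt N$ if scalar shifts are allowed, even though shifts alone cost nothing once the matrix has been read.

**Table 1.1.** *Products per system for exact solutions, averaged over a long sequence. Here $N\ge512k$. The second row assumes $512k\le s\le N$ and algebraic operations.*

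| Change per step | Transpose | Storage | Products |
|---|---|---|---|
| rank $k$ | no | unlimited | $\Theta(k\log(N/k))$ |
| rank $k$ | no | $Ns$ | $\Theta(kN/s+k\log(N/k))$ |
| rank $k$ and a known shift | no | unlimited | $\Theta(\sqrt{kN})$ |
| rank $k$ and a known shift | yes | unlimited | at most $2k$ |

Several lines of earlier work are related. Miltenberger [9] experimented with reusing IDR vectors for changing matrices. Deflation-based methods such as GCRO-DR [13] admit changing matrices, but come with no termination count of this kind. When an update is given explicitly, the Woodbury formula [7] and dynamic inversion algorithms [15] apply. For hidden updates the standard remedy is to read the matrix from time to time and use the old copy as a preconditioner. This takes $O(\sqrt{kN})$ products per system and $N^2$ storage. We improve it to $O(k\log(N/k))$, and we show that it cannot be improved when shifts are present.

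The limitations of transpose-free access have been studied for a single matrix [2, 5]. In particular, Dereziński, Epperly, and Meyer [5] show that one system can require $N$ products. We are not aware of earlier lower bounds in this model for the long-run cost of low-rank changes.

Our proofs borrow several ideas. The fixed-matrix component is Neuenhofen's SRIDR iteration [10]; see [6] for a related block Krylov construction. Checksums for matrix products go back to Huang and Abraham [8], and the merging schedule is the logarithmic method of Bentley and Saxe [1]. The lower bounds use the standard conditioning of Gaussian matrices on adaptive queries, as in [3]. The logarithmic bound sums over a binary tree of time intervals, in the manner of Pătraşcu and Demaine [14]. The storage bound adapts Yao's compression argument for inverting permutations [19].

Section 2 fixes the cost model and shows what $\mathcal M$-spaces give directly. Section 3 presents the new method, and section 4 proves that it is optimal. Shifts are treated in section 5, and section 6 concludes.

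## 2. Recycling for changing matrices

### 2.1. The cost model

**DEFINITION 1** (sequences and solvers). A *$k$-sequence* is a sequence (1.1) with $\operatorname{rank}(A_t-A_{t-1})\le k$ for all $t\geq1$. A *solver* receives $b_t$, requests products $A_tv$ with vectors of its choice, and returns $x_t$. After that, $A_t$ is no longer available.

The solver's decisions are measurable. It may draw countably many random numbers, on which the sequence does not depend. On every $k$-sequence it must return the exact solutions with probability one.

Its *cost* is the infimum of all $c$ such that the expected number of products for the first $n_{\rm sys}$ systems is at most $c\,n_{\rm sys}+c_0$. Here $c_0$ is independent of $n_{\rm sys}$ and of the sequence.

To speak of storage, we must prevent a solver from packing a matrix into the digits of one number.

**DEFINITION 2** (storage). A solver is *algebraic with storage $S$* if it has two properties.

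- It passes only $S$ complex numbers, and possibly some integers, from one system to the next.
- Every number it computes is algebraic over the field generated by a fixed countable set of constants and by the real and imaginary parts of its random numbers, its stored numbers, and the vectors received for the current system.

Arithmetic, conjugation, norms, eigenvalue computations, and branching are all permitted.

**THEOREM 1** (cost of low-rank changes). *Let $512k\le s\le N$. The least cost of an algebraic solver with storage $Ns$ lies between two positive absolute constant multiples of*
$$kN/s+k\log_2(N/k).$$

The proof is completed in section 4.3. Throughout, "Gaussian" means that the entries are independent standard complex normal variables.

### 2.2. IDR spaces and $\mathcal M$-spaces

Let $P\in\mathbb C^{N\times s}$ and $\mathcal H=\operatorname{range}(P)^\perp$. For nonzero scalars $\omega_j$, the IDR spaces of $A$ are
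$$\mathcal G_0=\mathbb C^N,\qquad \mathcal G_{j+1}=(I-\omega_{j+1}A)(\mathcal G_j\cap\mathcal H).$$
IDR($s$)stab(1) [16] carries a residual $r_j\in\mathcal G_j$ and $N\times s$ matrices $U_j$ and $V_j=AU_j$, with $\operatorname{range}(V_j)\subset\mathcal G_j$. Up to a choice of basis, one cycle is
$$
\begin{aligned}
&\Pi_j=I-V_j(P^HV_j)^{-1}P^H,\qquad y=\Pi_jr_j,\qquad r_{j+1}=(I-\omega_{j+1}A)y,\\
&V_{j+1}=(I-\omega_{j+1}A)\,[\,\Pi_jAy,\ (\Pi_jA)^2y,\ \dots,\ (\Pi_jA)^sy\,].
\end{aligned}\tag{2.1}
$$
A cycle takes $s+1$ products, which also yield $U_{j+1}$. It *breaks down* if $P^HV_j$ is singular. Mstab stores $\hat U=U_p$ and starts the next solve from it.

The following observation is an instance of the general $\mathcal M$-spaces of [11].

**PROPOSITION 1.** *Let $\hat U$ result from $p\ge1$ cycles for $A$ without breakdown. Let $\operatorname{rank}(A'-A)\le k$, and let $r$ be the initial residual of a system with matrix $A'$. Put $\mathcal R=\operatorname{span}\{r\}+\operatorname{range}(A'-A)$ and*
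$$\mathcal M_0=\mathbb C^N,\qquad \mathcal M_{j+1}=(I-\omega_{j+1}A)(\mathcal M_j\cap\mathcal H)+\mathcal R .$$
*Then $\mathcal M_p$ contains $r$, $\operatorname{range}(A'\hat U)$, and $A'(\mathcal M_p\cap\mathcal H)$, and*
$$\dim\mathcal M_p\le N-p(s-1-k).$$

*Proof.* Suppose $\mathcal M_j\subset\mathcal M_{j-1}$, as is true for $j=1$. For $u\in\mathcal M_j\cap\mathcal H$ we have $(I-\omega_jA)u\in\mathcal M_j$, and hence $Au\in\mathcal M_j$. This gives $\mathcal M_{j+1}\subset\mathcal M_j$, and by induction $A(\mathcal M_p\cap\mathcal H)\subset\mathcal M_p$. The inclusions follow because $\mathcal G_p+\mathcal R\subset\mathcal M_p$.

For $j<p$, the map $P^H$ sends $\mathcal G_j\subset\mathcal M_j$ onto $\mathbb C^s$. Hence $\dim\mathcal M_{j+1}\le\dim\mathcal M_j-s+k+1$. ∎

Thus Mstab, unmodified, works in a small space after one low-rank change. But $k$ here is the rank accumulated since $\hat U$ was computed, and the bound is void once it reaches $s-1$. The method of the next section avoids paying for the accumulated rank at every level.

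## 3. A recycling method for low-rank changes

**THEOREM 2** (upper bound). *For $k\le s\le N$ there is an algebraic solver with storage $20Ns$, and working storage $O(Ns)$, whose cost is at most*
$$7k\lceil N/s\rceil+\tfrac32\,k\log_2(s/k).$$

We make two preparations. First, put $m=\lceil N/s\rceil$ and border the matrices with an identity block. For the rest of this section we may then assume $N=ms$, which less than doubles $N$.

Second, replace $A_t$ by $A_tD$, where $D$ is a diagonal matrix with Gaussian diagonal. This preserves the ranks of the changes. Almost surely every $A_tD$ has distinct nonzero eigenvalues; compare [4]. To see this, note that $\det(zI-A_tD)$ is homogeneous in $(z,d_1,\dots,d_N)$ and has degree at most one in each $d_i$. A repeated factor would therefore be a power of $z$, which is impossible because $A_t$ is nonsingular. So the discriminant with respect to $z$ is a nonzero polynomial in $d_1,\dots,d_N$.

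We also draw independent Gaussian $P\in\mathbb C^{N\times s}$, $\Omega\in\mathbb C^{N\times k}$, and $g\in\mathbb C^N$.

### 3.1. The fixed matrix

Part (b) of the next lemma is the SRIDR iteration [10]. For results on the absence of breakdown in a related method, see [20].

**LEMMA 1** (recycling the last IDR space). *Let $A$ have distinct nonzero eigenvalues, and take all $\omega_j=1$. The following holds for almost all $(P,g)$.*

(a) *Starting from $r_0=g$ and $U_0=[g,Ag,\dots,A^{s-1}g]$, the first $m-1$ cycles do not break down. With $N+m-1$ products in total, they give $\hat U=U_{m-1}$ and $\hat V=A\hat U$ such that $P^H\hat V$ is nonsingular.*

(b) *Given $\hat U$ and $\hat V$, any system $Az=f$ can be solved with $m-1$ products.*

*Proof.* Write $\mathcal K_q=\operatorname{span}\{g,\dots,A^{q-1}g\}$ and $\mathcal H_j=\{u:P^HA^au=0\text{ for }0\le a<j\}$. Almost surely,
$$\mathcal H_j\oplus\mathcal K_{js}=\mathcal H_j\oplus A\mathcal K_{js}=\mathbb C^N,\qquad 1\le j\le m. \tag{3.1}$$
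Indeed, each condition says that a determinant, polynomial in $(P^H,g)$, is nonzero, so one example suffices. In an eigenbasis, let $e$ be the vector of ones. Take $e^TA^{ij}$, $0\le i<s$, as the rows of $P^H$, and let $g$ have $js$ entries equal to one and the others zero. Both determinants are then, up to sign, products of Vandermonde determinants and eigenvalues.

For $u\in\mathcal H_j$ we have
$$P^H(I-A)^ju=(-1)^jP^HA^ju. \tag{3.2}$$
It follows that $\mathcal G_j=(I-A)^j\mathcal H_j$ and $\mathcal G_j\cap\mathcal H=(I-A)^j\mathcal H_{j+1}$. In particular, the $\mathcal G_j$ are nested and $\mathcal G_{m-1}\cap\mathcal H=\{0\}$.

(a) We show by induction that $r_j=(I-A)^j\tilde r_j$ and $V_j=(I-A)^j\tilde V_j$, where
$$\tilde r_j\in\mathcal H_j\cap(g+A\mathcal K_{(j+1)s})$$
and $\tilde V_j$ has $s$ independent columns in $\mathcal H_j\cap A\mathcal K_{(j+1)s}$. This holds for $j=0$. By (3.1) and (3.2), it implies that $P^HV_j$ is nonsingular.

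Let $j\le m-2$, and let $\tilde\Pi$ project $\mathcal H_j$ onto $\mathcal H_{j+1}$ along $\operatorname{range}(\tilde V_j)$. With $u_0=\tilde\Pi\tilde r_j$ and $u_a=\tilde\Pi Au_{a-1}$, we have $(\Pi_jA)^ay=(I-A)^ju_a$.

Now $u_0=q_0(A)g$ with $q_0(0)=1$ and $\deg q_0\le(j+1)s<N$. Thus $u_0$ is a nonzero vector of $\mathcal H_{j+1}$, and (3.1) forces $\deg q_0=(j+1)s$. For $1\le a\le s$ it follows that $u_a=q_a(A)g$ with $q_a(0)=0$ and $\deg q_a=(j+1)s+a\le N$. These $s$ vectors are independent. Taking $\tilde r_{j+1}=u_0$ and $\tilde V_{j+1}=[u_1,\dots,u_s]$ completes the induction.

The number of products is $s+(m-1)(s+1)=N+m-1$.

(b) The columns of $\hat V$ lie in every $\mathcal G_j$ with $j\le m-1$. So the update $r\leftarrow(I-A)\Pi_{m-1}r$ moves a residual from $\mathcal G_j$ to $\mathcal G_{j+1}$ with one product. The corresponding iterate is updated by means of $\hat U$. After $m-1$ updates, $\Pi_{m-1}r\in\mathcal G_{m-1}\cap\mathcal H=\{0\}$. ∎

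### 3.2. Following the changes

Let $M=2^\lambda$ be the largest power of two with $kM\le s$. We divide the sequence into *epochs* of $M$ systems, numbered $0,\dots,M-1$ within each epoch. At time $0$ we apply Lemma 1(a) to $A_0$. We also compute the checksum $C=P^HA_0$ from the products with the $N$ unit vectors.

At each time we compute $A_t\Omega$. For $t\geq1$, the matrix $X_t=A_t\Omega-A_{t-1}\Omega$ almost surely has the same range as $A_t-A_{t-1}$. For $a\le c$ define
$$X_{a,c}=[X_{a+1},\dots,X_c],\qquad \mathcal X_{a,c}=\operatorname{range}(X_{a,c}),\qquad U_{a,c}=A_c^{-1}X_{a,c}.$$
The columns of $X_{a,c}$ need not be independent. Since $\operatorname{range}(A_t-A_c)\subset\mathcal X_{c,t}$, we have
$$A_tU_{a,c}\equiv X_{a,c}\pmod{\mathcal X_{c,t}},\qquad c\le t. \tag{3.3}$$

The checksum keeps the old matrix available. The space $\mathcal X_{0,t}$ has dimension less than $s$ and is independent of $P$, so $P^H$ is almost surely injective on it. Hence $A_tv-A_0v$ is the unique $w\in\mathcal X_{0,t}$ with
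$$P^Hw=P^HA_tv-Cv .$$
One product with $A_t$ therefore yields one product with $A_0$. By Lemma 1(b), we can apply $A_0^{-1}$ at any time in the epoch with $m-1$ products.

It remains to pass from $A_0^{-1}$ to $A_t^{-1}$. A *block* is an interval $(a,c]$ of times for which $U_{a,c}$ is stored.

**LEMMA 2** (operations on blocks). *The following can be done at time $t$.*

(a) *If $(0,t]$ is partitioned into $h$ blocks, then $A_tx=b$ can be solved with $m-1+h$ products.*

(b) *If $(0,t-1]$ is partitioned into $h$ blocks, then $U_{t-1,t}$ can be computed with at most $k(m+h)$ products.*

(c) *Blocks $(a,c]$ and $(c,t]$ can be merged into $(a,t]$ with $k(c-a)$ products.*

*Proof.* (a) Start with $x=A_0^{-1}b$, whose residual lies in $\mathcal X_{0,t}$, and visit the blocks from oldest to newest. Suppose that the residual lies in $\mathcal X_{a,t}$ and that the next block is $(a,c]$. Compute the residual with one product, and write it as $X_{a,c}\xi+r'$ with $r'\in\mathcal X_{c,t}$. By (3.3), the residual of $x+U_{a,c}\xi$ lies in $\mathcal X_{c,t}$. After the last block it lies in $\mathcal X_{t,t}=\{0\}$.

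(b) Put $\mathcal Z_{a,t}=A_t^{-1}\mathcal X_{a,t}$. For $a\le c\le t$, the matrices $A_c$ and $A_t$ agree modulo $\mathcal X_{a,t}$. Hence $\mathcal Z_{a,t}=A_c^{-1}\mathcal X_{a,t}$, and consequently
$$\mathcal Z_{a,t}=\mathcal Z_{a,c}+\mathcal Z_{c,t}.$$
For every block boundary $c$, the space $\mathcal Z_{c,t-1}$ is thus spanned by the stored matrices of the later blocks.

At each boundary $a$ in turn, we construct a matrix $E$ with at most $k$ columns such that
$$\mathcal Z_{a,t}=\mathcal Z_{a,t-1}+\operatorname{range}(E).$$
For $a=0$ take $E=A_0^{-1}X_t$, which needs $k(m-1)$ products. To cross a block $(a,c]$, let $\mathcal Y=\operatorname{range}[E,U_{a,c}]$. Then
$$\mathcal Z_{c,t-1}\subset\mathcal Z_{c,t}\subset\mathcal Z_{a,t}=\mathcal Z_{c,t-1}+\mathcal Y,$$
and so
$$\mathcal Z_{c,t}=\mathcal Z_{c,t-1}+(\mathcal Y\cap\mathcal Z_{c,t}).$$
By (3.3), the vector $E\eta+U_{a,c}\xi$ lies in $\mathcal Z_{c,t}$ if and only if $A_tE\eta+X_{a,c}\xi\in\mathcal X_{c,t}$. Computing $A_tE$ therefore determines $\mathcal Z_{c,t}$. Take as the new $E$ a basis of a complement of $\mathcal Z_{c,t-1}$ in $\mathcal Z_{c,t}$. It has $\dim\mathcal X_{c,t}-\dim\mathcal X_{c,t-1}\le k$ columns.

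At the last boundary, $\operatorname{range}(E)=A_t^{-1}\operatorname{range}(X_t)$. At most $k$ further products give $A_tE$, and hence $U_{t-1,t}$.

(c) Compute $A_tU_{a,c}$. By (3.3), $X_{a,c}-A_tU_{a,c}=X_{c,t}\Xi$ for some $\Xi$. Then $U_{a,t}=[\,U_{a,c}+U_{c,t}\Xi,\ U_{c,t}\,]$. ∎

Part (a) continues the dimension reduction where the IDR spaces end. Each product now moves the residual into the next of the nested spaces $\mathcal X_{a,t}$.

### 3.3. The method

**Algorithm 1.** One epoch.

```
 1: C := P^H A_0;  compute Û and V̂ for A_0            // Lemma 1(a)
 2: for t = 0, ..., M-1 do
 3:    compute A_t Ω
 4:    if t > 0 then
 5:       X_t := A_t Ω - A_{t-1} Ω
 6:       append the block (t-1, t]                    // Lemma 2(b)
 7:       while the last two blocks have equal length do
 8:          merge them                                // Lemma 2(c)
 9:       end while
10:    end if
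11:    solve A_t x_t = b_t                             // Lemma 2(a)
12: end for
```

The blocks follow the binary expansion of $t$. At $t=13$, for example, they are $(0,8]$, $(8,12]$, and $(12,13]$.

*Proof of Theorem 2.* Lemmas 1 and 2 give correctness with probability one. The number of blocks at time $t$ is the number of ones in the binary expansion of $t$, and these numbers sum to $M\lambda/2$ over an epoch. The products in one epoch are bounded as follows.

- Line 1 takes $2N+m-1$.
- Line 3 takes $kM$.
- Line 6 takes at most $kMm+kM\lambda/2$.
- Line 8 takes at most $kM/2$ for each of $\lambda$ block lengths.
- Line 11 takes $M(m-1)+M\lambda/2$.

Since $M>s/(2k)$, we have $2N/M<4km$. The number per system is therefore at most
$$5km+2(m-1)+k+(k+\tfrac12)\lambda\le7km+\tfrac32k\log_2(s/k).$$
The stored objects are $P$, $C$, $\hat U$, $\hat V$, the $X_t$, the $U_{a,c}$, $\Omega$, $A_t\Omega$, $D$, and $g$. They occupy at most $10s$ vectors of the bordered length. All intermediate computations involve $O(s)$ vectors. ∎

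## 4. Lower bounds

We run the solver on a random $k$-sequence that is independent of its own random numbers. An almost sure lower bound on the long-run average number of products is then a lower bound on the cost. A *query* is a vector for which a product is requested. It will be convenient to count certain outputs as queries too.

We use the following standard fact. Suppose that independent Gaussian rows are measured one product at a time, on vectors chosen from earlier outcomes and from independent random data. Given these observations, the rows remain independent, and the following holds.

> **(G)** If $w$ is determined by the observations and lies outside the span of the vectors on which a row has been measured, then the product of that row with $w$ has a conditional density.

This follows by induction from the independence of orthogonal components of a Gaussian vector. Disclosing an entire row is a special case of measuring it.

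### 4.1. One solve can force many

**LEMMA 3** (finding a null vector). *Let $Y$ have $\rho-1$ independent rows, each the sum of a known vector and a Gaussian vector. Suppose that the observations so far determine a $\rho$-dimensional space $\mathcal Z$ and a space $\mathcal W$ containing all vectors on which these rows have been measured. Let $\mathcal V$ be the span of $\mathcal W$ and finitely many further queries. Almost surely,*
$$\mathcal Z\subset\mathcal V\qquad\text{or}\qquad\mathcal Z\cap\mathcal V\cap\ker Y\subset\mathcal W .$$

*Proof.* Disclose $Y$ on $\mathcal W$, and let $\mathcal V_a$ be the span of $\mathcal W$ and the first $a$ further queries. If $\mathcal Z\cap\mathcal V_a$ is larger than $\mathcal Z\cap\mathcal V_{a-1}$, it arises by adjoining one vector $w\notin\mathcal V_{a-1}$. This vector can be chosen before the query is answered.

Unless $\mathcal Z\subset\mathcal V_a$, we then have $\dim(\mathcal Z\cap\mathcal V_{a-1})\le\rho-2$. So $Y(\mathcal Z\cap\mathcal V_{a-1})$ is a known proper subspace of $\mathbb C^{\rho-1}$. By (G), $Yw$ almost surely avoids it, and the kernel of $Y$ on the intersection does not grow. ∎

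Put $n=N-k$. Let $F_0,F_1,\dots\in\mathbb C^{n\times n}$ be nonsingular with $\operatorname{rank}(F_\tau-F_{\tau-1})\le k$. Let $B_\tau\in\mathbb C^{n\times k}$ and $Y_\tau\in\mathbb C^{k\times N}$ be Gaussian, independent of each other and of all the $F_\tau$. Consider the matrices
$$\begin{bmatrix}\begin{matrix}F_\tau&-B_\tau\end{matrix}\\ Y_\tau\end{bmatrix}. \tag{4.1}$$
*Round* $\tau$ consists of three systems. In the first we replace $F_{\tau-1}$ by $F_\tau$, in the second $B_{\tau-1}$ by $B_\tau$, and in the third $Y_{\tau-1}$ by $Y_\tau$. The right-hand side is always the last unit vector $e_N$. Almost surely this is a $k$-sequence.

We count the third output of each round as one additional query. Let $\mathcal Q_\tau\subset\mathbb C^n$ be spanned by the first $n$ coordinates of the queries in round $\tau$.

**LEMMA 4.** *Almost surely, $\operatorname{range}(F_\tau^{-1}B_\tau)\subset\mathcal Q_\tau$.*

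*Proof.* Disclose $F_\tau$ and $B_\tau$. Apply Lemma 3 to the third system, with $\rho=k$, $\mathcal W=\{0\}$, $\mathcal Z=\ker[F_\tau,-B_\tau]$, and $Y$ the first $k-1$ rows of $Y_\tau$. The solution is a nonzero vector in $\mathcal Z\cap\ker Y$, and it is a query. So the queries span all of $\mathcal Z=\{(F_\tau^{-1}B_\tau c,\ c):c\in\mathbb C^k\}$. ∎

In effect, the solver must solve $k$ random systems with $F_\tau$ in every round. For the rest of section 4 we regard the $Y_\tau$ as independent side information, and $B_\tau$ as disclosed at the start of round $\tau$. We identify each query with its first $n$ coordinates. A query $v$ in round $\tau$ then reveals only $F_\tau v$.

### 4.2. The logarithmic term

**THEOREM 3** (unlimited storage). *For $N\ge2k$, every solver has cost at least*
$$\frac k{12}\big(\log_2(N/k)-8\big).$$

Let $M=2^\lambda$ now be the largest power of two with $kM\le n$. We take $F=I-L$ with $L$ strictly lower triangular, initially zero. Group the rounds into epochs of $M$, numbered $1,\dots,M$. In round $\tau$, rows $k(\tau-1)+1,\dots,k\tau$ of $L$ receive new Gaussian entries below the diagonal. Rows left over from earlier epochs are disclosed.

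Let $\pi_i$ select the first $i$ coordinates. An index $l$ is a *pivot* of a subspace $\mathcal W$ if some vector in $\mathcal W$ has its first nonzero entry at position $l$. Thus $\dim\pi_i\mathcal W$ is the number of pivots up to $i$.

Fix a round $\tau$ and put $Z=F_\tau^{-1}B_\tau$. At any moment in this round, and for $i\le k\tau$, let $\mathcal W_i$ be the span of the queries made since row $i$ was drawn. Define
$$\mathcal D_i=\{c\in\mathbb C^k:\ \pi_{i-1}Zc\in\pi_{i-1}\mathcal W_i\}.$$
Both $\mathcal W_i$ and $\mathcal D_i$ decrease with $i$. A query raises $\dim\mathcal D_i$ by at most one, and if it does, we say that it *advances* $i$. By Lemma 4, $\mathcal D_i=\mathbb C^k$ at the end of the round.

The *front* of a query $v$ is the least $j$ with $\pi_{j-1}v\notin\pi_{j-1}\mathcal W_j$, where $\mathcal W_j$ is taken just before the query. A query that advances $i$ has a front, and this front is at most $i$.

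**LEMMA 5** (long advances need pivots). *Almost surely, if a query $v$ with front $j$ advances $i$, then at most $k-1$ of the indices $j,\dots,i-1$ fail to be pivots of $\mathcal W_i+\operatorname{span}\{v\}$.*

*Proof.* All $\mathcal W_l$ and $\mathcal D_l$ refer to the moment before the query. Put $\mathcal W=\mathcal W_i+\operatorname{span}\{v\}$ and
$$\mathcal C_l=\{c\in\mathbb C^k:\ \pi_lZc\in\pi_l\mathcal W\}.$$
The spaces $\mathcal C_l$ decrease with $l$. We first show that almost surely, for every $l<i$,
$$l\text{ is not a pivot of }\mathcal W\ \text{ and }\ \mathcal C_{l-1}\not\subset\mathcal D_l\quad\Longrightarrow\quad\mathcal C_l\ne\mathcal C_{l-1}. \tag{4.2}$$
Condition on the observations before the query and on rows $1,\dots,l-1$ of $L$. These determine $\mathcal W$, $\pi_{l-1}Z$, $\mathcal C_{l-1}$, and $\mathcal D_l$. If the premise holds, they also determine a choice of $c\in\mathcal C_{l-1}\setminus\mathcal D_l$. We have
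$$(Zc)_l=(B_\tau c)_l+\sum_{a<l}L_{la}(Zc)_a .$$
Row $l$ has been measured only on $\pi_{l-1}\mathcal W_l$, which does not contain $\pi_{l-1}Zc$. By (G), $(Zc)_l$ has a density. Since $l$ is not a pivot, at most one value of $(Zc)_l$ puts $c$ in $\mathcal C_l$. This proves (4.2).

Now suppose that $v$ advances $i$. Then there is $c^*\in\mathcal C_{i-1}$ with
$$\pi_{i-1}Zc^*=\pi_{i-1}(w+\alpha v),\qquad w\in\mathcal W_i,\quad\alpha\ne0 .$$
Since $w\in\mathcal W_j$ and $j$ is the front of $v$, we have $c^*\notin\mathcal D_j$. For $j\le l<i$ it follows that $c^*\in\mathcal C_{l-1}\setminus\mathcal D_l$. By (4.2), every nonpivot in this range lowers the dimension of $\mathcal C_l$. That dimension starts at no more than $k$ and ends at no less than one. ∎

*Proof of Theorem 3.* Let $T$ be the number of queries in an epoch. Consider the $M-1$ dyadic intervals of rounds that have at least two elements. Write such an interval as $J=J'\cup J''$, where
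$$J'=(a,a+\mu],\qquad J''=(a+\mu,a+2\mu],\qquad\mu=\mu(J).$$
Let $\mathcal Q_J=\sum_{\tau\in J}\mathcal Q_\tau$, and let $\gamma(J)$ be the number of pivots of $\mathcal Q_{J''}$ in $(ka,k(a+\mu)]$. We show that both large and small values of $\gamma(J)$ must be paid for.

For any dyadic interval $J$ with left endpoint $a$, including singletons, put $\phi(J)=\dim\pi_{ka}\mathcal Q_J$. Since $\dim\pi_{ka}\mathcal Q_{J''}=\phi(J'')-\gamma(J)$, we have
$$\phi(J)\le\phi(J')+\phi(J'')-\gamma(J).$$
Summing over the binary tree gives
$$\sum_J\gamma(J)\le\sum_{\tau=1}^M\phi(\{\tau\})\le T. \tag{4.3}$$

Call $J$ *thin* if $\gamma(J)\le k(\mu-1)$. Let $J$ be thin, let $\tau\in J''$, and put $i=k(a+\mu)+1$. Row $i$ is drawn in the first round of $J''$, so $\mathcal W_i\subset\mathcal Q_{J''}$ throughout round $\tau$. Hence at least $k$ of the indices $ka+1,\dots,i-1$ are nonpivots of $\mathcal W_i$ at every moment of that round.

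In particular, $\pi_{i-1}\mathcal W_i$ has codimension at least $k$ at the start of the round. The matrix $\pi_{i-1}Z$ is an invertible transform of $\pi_{i-1}B_\tau$, and $B_\tau$ is independent of $F_\tau$ and of all earlier queries. Almost surely, then, codimension at least $k$ implies $\mathcal D_i=\{0\}$ at the start of the round. So $k$ queries in round $\tau$ advance $i$. By Lemma 5, the front of each of them lies in
$$(\,ka+1,\ k(a+\mu)+1\,].$$
For fixed $\tau$, the intervals $J'$ with $\tau\in J''$ are pairwise disjoint, and hence so are these ranges of fronts. No query is counted twice, and we obtain
$$\sum_{J\text{ thin}}k\,\mu(J)\le T. \tag{4.4}$$

Every interval that is not thin has $\gamma(J)>k(\mu(J)-1)$. Adding (4.3) and (4.4) yields
$$2T\ge\sum_Jk\,(\mu(J)-1)=k\big(\tfrac12M\lambda-M+1\big).$$
An epoch has $3M$ systems, and $M$ of its queries are outputs. The cost is therefore at least $k(\lambda-2)/12-1/3$. Finally, $M>n/(2k)\ge N/(4k)$, so $\lambda>\log_2(N/k)-2$. ∎

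### 4.3. The storage term

**THEOREM 4** (limited storage). *For $k\le s\le N/10$, every algebraic solver with storage $Ns$ has cost at least*
$$\frac{kN}{60s}-\frac13 .$$

*Proof.* In (4.1), take all $F_\tau$ equal to one Gaussian matrix $F$. Consider any $M=\lceil4s/k\rceil$ consecutive rounds. Then $4s\le kM\le5s\le n$.

Let $v_1,\dots,v_q$ be those queries in these rounds that are independent of their predecessors in these rounds. Let $\mathcal B$ be spanned by the columns of the $M$ matrices $B_\tau$, and put
$$\mathcal E_j=\mathcal B+\operatorname{span}\{Fv_1,\dots,Fv_j\}.$$
Almost surely $\dim\mathcal E_0=kM$, and Lemma 4 gives $\dim\mathcal E_q=q$. So $Fv_j\in\mathcal E_{j-1}$ for exactly $kM$ indices $j$.

Let $\mathbb F$ be generated by the solver's constants and by the real and imaginary parts of its random numbers and of the entries of all $B_\tau$ and $Y_\tau$. This field is countable and independent of $F$. Almost surely, the $2n^2$ real and imaginary parts of the entries of $F$ are algebraically independent over it.

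Adjoin to $\mathbb F$ the real and imaginary parts of the numbers stored before these rounds and of the entries of $Fv_1,\dots,Fv_j$. Let $\mathbb F_j$ be the algebraic closure of the result. By induction on the queries, $v_j$ has entries in $\mathbb F_{j-1}$. Here we use that the answer to a dependent query is a linear combination of earlier answers, with coefficients in the current field.

The field $\mathbb F_0$ has transcendence degree at most $2Ns$ over $\mathbb F$. Each step from $\mathbb F_{j-1}$ to $\mathbb F_j$ adds at most $2n$. If $Fv_j\in\mathcal E_{j-1}$, it adds at most $2q$, because $\mathcal E_{j-1}$ has a basis of at most $q$ vectors with entries in $\mathbb F_{j-1}$. Finally, $F$ is determined over $\mathbb F_q$ by $n-q$ of its columns. Hence
$$n^2\le Ns+(q-kM)n+kMq+(n-q)n,$$
which is $kM(n-q)\le Ns$. Thus $q\ge n-N/4\ge N/4$. The $3M$ systems require at least $N/4-M$ products, and $M\le5s/k$. ∎

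*Proof of Theorem 1.* For the upper bound, apply Theorem 2 with $\lfloor s/20\rfloor$ in place of $s$. For the lower bound, $N\ge512k$ and Theorem 3 give a cost of at least $k\log_2(N/k)/108$. If $s\le N/40$, Theorem 4 also gives at least $kN/(120s)$. If $s>N/40$, then $kN/s<40k$ and the first bound suffices. ∎

Theorem 2 with $s=N$ and Theorem 3 give the first row of Table 1.1.

## 5. Shifts

A scalar shift, as caused by a change of time step, leaves Krylov subspaces unchanged. It might therefore be expected to be harmless. Call (1.1) a *shifted $k$-sequence* if
$$A_t=K_t+\sigma_tI,\qquad\operatorname{rank}(K_t-K_{t-1})\le k,$$
where $\sigma_t$ is given to the solver at time $t$. Solvers and their cost are defined as before, with unlimited storage.

If the transpose is available, shifts are indeed harmless. Once $K_{t-1}$ is known, $k$ products give $X_t=(K_t-K_{t-1})\Omega$. Another $k$ products with $A_t^H$ give $X_t^H(K_t-K_{t-1})$, and these two matrices determine $K_t$. This proves the last row of Table 1.1. Without the transpose the situation is different.

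**THEOREM 5** (shifted sequences). *For $k\le N$, the least cost $c$ of a transpose-free solver for shifted $k$-sequences satisfies*
$$\frac k2\Big\lfloor\sqrt{N/k}\Big\rfloor-1\ \le\ c\ \le\ \sqrt{2kN}+k+1 .$$

*Proof. Upper bound.* Use epochs of $M=\lceil\sqrt{2N/k}\rceil$ systems. Read $K_0$ with $N$ products, and track $\mathcal X_{0,t}$ as in section 3.2 with $k$ products per system. The space
$$\{z:\ (K_0+\sigma_tI)z\in\mathcal X_{0,t}+\operatorname{span}\{b_t\}\}=A_t^{-1}\big(\mathcal X_{0,t}+\operatorname{span}\{b_t\}\big)$$
is then known. It contains $x_t$ and has dimension at most $kt+1$. Multiplying a basis by $A_t$ determines $x_t$. The average count is at most $N/M+k(M-1)/2+k+1$, which gives the bound.

*Lower bound.* Put $M=\lfloor\sqrt{N/k}\rfloor$, $\rho=kM$, and $d=\lfloor N/\rho\rfloor$. Then $d\ge M$. We work in dimension $n=\rho d$ and extend $K_t$ by zero on the remaining coordinates, which play no role. For $v=(v^1,\dots,v^d)$ with $v^j\in\mathbb C^\rho$, let
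$$K_tv=(v^2,\dots,v^d,\ Y_tv),\qquad Y_t\in\mathbb C^{\rho\times n}.$$
The matrix $Y_0$ is Gaussian, and each step redraws the next $k$ rows in cyclic order. The $\sigma_t$ are independent Gaussian scalars, and $b_t=e_n$. Almost surely every $A_t$ is nonsingular. Count each output as a query, and let $T_t$ be the number of queries for system $t$.

Fix $t\ge M$, and let $\mathcal W$ be spanned by the queries for the preceding $M-1$ systems. The current rows have been measured only on $\mathcal W$, and $\sigma_t$ is independent of $(K_t,\mathcal W)$. We claim that almost surely
$$T_t\ge\rho-\frac{\dim\mathcal W}{d}. \tag{5.1}$$
This is trivial if $\mathcal W=\mathbb C^n$, so assume otherwise.

The first $n-\rho$ equations place $x_t$ in $\mathcal Z_{\sigma_t}$, where
$$\mathcal Z_\sigma=\{(c,\ -\sigma c,\ \dots,\ (-\sigma)^{d-1}c):c\in\mathbb C^\rho\}.$$
The spaces $\mathcal Z_\sigma$ for $d$ distinct values of $\sigma$ form a direct sum. So at most $d-1$ values satisfy $\dim(\mathcal W\cap\mathcal Z_\sigma)>\dim\mathcal W/d$, and almost surely $\sigma_t$ is not among them.

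Next, $e_n$ is almost surely a cyclic vector of $K_t$. This is a polynomial nonvanishing condition on $Y_t$, and it holds when $Y_tv=(v^1_2,\dots,v^1_\rho,0)$. The vectors $(K_t+\sigma I)^{-1}e_n$ for any $n$ distinct admissible shifts are then independent. Only finitely many of them lie in $\mathcal W$, so almost surely $x_t\notin\mathcal W$.

Apply Lemma 3 with $\mathcal Z=\mathcal Z_{\sigma_t}$ and with $Y$ consisting of rows $n-\rho+1,\dots,n-1$ of $A_t$. The solution is a query, lies in $\mathcal Z\cap\ker Y$, and is outside $\mathcal W$. Hence $\mathcal W$ and the $T_t$ queries together span a space containing $\mathcal Z$. Each query adds at most one dimension to the intersection with $\mathcal Z$, which proves (5.1).

Now $\dim\mathcal W\le T_{t-1}+\dots+T_{t-M+1}$ and $M-1<d$. Summing (5.1) over $t$ gives
$$2\sum_{t<n_{\rm sys}}T_t\ge(n_{\rm sys}-M)\rho .$$
Subtracting one output per system yields $c\ge\rho/2-1$. ∎

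## 6. Concluding remarks

The balance between $Ns$ stored numbers and $N/s$ products that distinguishes Mstab survives an unending sequence of hidden low-rank changes. It is multiplied by the rank $k$ of a single change, however much rank has accumulated, until it meets a floor of order $k\log(N/k)$. Both the factor and the floor are necessary. Storage for about $N/\log(N/k)$ vectors already reaches the floor. When shifts are added, the simple strategy of rereading the matrix is optimal up to a constant factor.

These are statements about finite termination. Algorithm 1 makes exact rank decisions, and we claim nothing about its behavior in floating-point arithmetic. The lower bounds do not cover solvers that stop at a prescribed tolerance or that are given the updates explicitly. It remains open to determine the cost at a fixed tolerance, the sharp constants, and the dependence on storage for shifted sequences.

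## References

[1] J. L. Bentley and J. B. Saxe, *Decomposable searching problems I: Static-to-dynamic transformation*, J. Algorithms, 1 (1980), pp. 301–358.

[2] N. Boullé, D. Halikias, S. E. Otto, and A. Townsend, *Operator learning without the adjoint*, J. Mach. Learn. Res., 25 (2024).

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proceedings of COLT, 2020.

[4] L. Chen, W. Eberly, E. Kaltofen, B. D. Saunders, W. J. Turner, and G. Villard, *Efficient matrix preconditioners for black box linear algebra*, Linear Algebra Appl., 343–344 (2002), pp. 119–146.

[5] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[6] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard, *Faster inversion and other black box matrix computations using efficient block projections*, arXiv:cs/0701188, 2007.

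[7] W. W. Hager, *Updating the inverse of a matrix*, SIAM Rev., 31 (1989), pp. 221–239.

[8] K.-H. Huang and J. A. Abraham, *Algorithm-based fault tolerance for matrix operations*, IEEE Trans. Comput., C-33 (1984), pp. 518–528.

[9] M. Miltenberger, *Die IDR(s)-Methode zur Lösung von parametrisierten Gleichungssystemen*, Diploma thesis, Technische Universität Berlin, 2009.

[10] M. P. Neuenhofen, *Short-recurrence and -storage recycling of large Krylov-subspaces for sequences of linear systems with changing right-hand-sides*, arXiv:1512.05101, 2015.

[11] M. P. Neuenhofen, *M(s)stab(ℓ): A generalization of IDR(s)stab(ℓ) for sequences of linear systems*, arXiv:1604.06043, 2016.

[12] M. P. Neuenhofen and C. Greif, *Mstab: Stabilized induced dimension reduction for Krylov subspace recycling*, SIAM J. Sci. Comput., 40 (2018), doi:10.1137/16M1092465.

[13] M. L. Parks, E. de Sturler, G. Mackey, D. D. Johnson, and S. Maiti, *Recycling Krylov subspaces for sequences of linear systems*, SIAM J. Sci. Comput., 28 (2006), pp. 1651–1674.

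[14] M. Pătraşcu and E. D. Demaine, *Logarithmic lower bounds in the cell-probe model*, SIAM J. Comput., 35 (2006), pp. 932–963.

[15] P. Sankowski, *Dynamic transitive closure via dynamic matrix inverse*, in Proceedings of FOCS, 2004, pp. 509–517.

[16] G. L. G. Sleijpen and M. B. van Gijzen, *Exploiting BiCGstab(ℓ) strategies to induce dimension reduction*, SIAM J. Sci. Comput., 32 (2010), pp. 2687–2709.

[17] P. Sonneveld and M. B. van Gijzen, *IDR(s): A family of simple and fast algorithms for solving large nonsymmetric systems of linear equations*, SIAM J. Sci. Comput., 31 (2009), pp. 1035–1062.

[18] K. M. Soodhalter, E. de Sturler, and M. E. Kilmer, *A survey of subspace recycling iterative methods*, arXiv:2001.10347, 2020.

[19] A. C.-C. Yao, *Coherent functions and program checkers*, in Proceedings of STOC, 1990, pp. 84–94.

[20] M.-C. Yeung, *ML(n)BiCGStab: Reformulation, analysis and implementation*, arXiv:1011.5314, 2010.
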